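# WHEN CAN A LOWER PREDICTIVE BOUND FOR RIGHT-CENSORED DATA BE BOTH VALID AND SHARP? A CLASSIFICATION OF CENSORING MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A lower predictive bound for a censored event time should cover in finite samples and converge to the true conditional quantile. These goals are compatible when the censoring mechanism is known and incompatible when it is unrestricted. We locate the boundary between the two cases. Each subject's censoring law belongs to a given family and depends on the covariates in an arbitrary, unknown way. The event-time distribution is unrestricted. Under a smoothness and an openness condition on the family, both goals can be met **if and only if, at each time, the inverse probability of remaining uncensored is a convex function of the censoring hazard**. The function is affine exactly for models with a covariate-dependent censoring horizon. For every convex family we give a calibration scheme whose finite-sample coverage has no weight-estimation error term. Its cost is of order $n^{-1/3}$, which is optimal. If censoring times are recorded for everyone, the boundary moves: Denjoy–Carleman classes of censoring densities permit both goals exactly when they are quasi-analytic.

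## 1 INTRODUCTION

In time-to-event studies, follow-up often ends before the event occurs, and its length varies with the subject's covariates. A predictive bound must correct for this censoring. The usual correction relies on a fitted censoring model, so its coverage is only as trustworthy as that fit. We ask when this dependence can be removed without making the bound permanently conservative.

### 1.1 LITERATURE REVIEW

Conformal prediction gives finite-sample coverage for exchangeable data (Vovk et al., 2005). Candès et al. (2023) adapted it to censored outcomes and obtained finite-sample coverage with known censoring weights. Their Theorem 1 shows that a bound valid under every conditionally independent censoring mechanism must also cover the censored time. Such a bound cannot in general approach the event-time quantile.

Later methods estimate the censoring mechanism (Gui et al., 2024; Davidov et al., 2025; Sesia and Svetnik, 2025; Si and Qiu, 2026; Bladt, 2026; Yang and Zhao, 2026). When that mechanism is unknown and covariate-dependent, their guarantees are asymptotic or contain an estimation-error term.

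Our starting point is the DFT–cQRF manuscript (Anonymous, n.d.). It introduces a covariate-dependent censoring horizon $\tau(x)$ and seeks finite-sample coverage together with convergence to the conditional quantile $Q_\alpha(x)$. Its coverage theorem, however, conditions on the future event being observed, and this conditioning changes the quantile. With an exponential event time and independent uniform censoring, more than a fraction $\alpha$ of observed events fall below $Q_\alpha$. A correction computed from events alone then has a positive limit. We take up the manuscript's question without using its results.

Several of our tools have precedents. Hiding a mixture in a continuous covariate underlies the hardness results of Robins and Ritov (1997), Shah and Peters (2020), Barber (2020), and Candès et al. (2023). Convex-hull duality goes back to Le Cam and Kraft; see Tibshirani et al. (2026). Observationally equivalent competing-risk models are classical (Tsiatis, 1975). Dual bounds that stay valid under misspecification appear in Ji et al. (2023) and Dorn et al. (2025). Our calibration step combines sequential testing (Bates et al., 2021) with the beta law of conformal coverage (Vovk, 2012). To our knowledge, the classification theorems and the optimal rate below are new.

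### 1.2 OUR CONTRIBUTIONS

- We prove a necessary and sufficient convexity criterion for validity and sharpness (Theorem 1). Exponential censoring with an arbitrary rate function satisfies it. So does uniform censoring with an arbitrary horizon function. Their combination does not.
- We show that horizon models are exactly those in which survival up to the horizon is identified without using the covariates (Theorem 2).
- We give a model-agnostic algorithm that is valid however poorly the censoring model is fitted, and prove that its cube-root calibration cost is unavoidable (Theorems 3 and 4).
- For recorded censoring times, we show that smoothness in time can replace all smoothness in the covariates, and we identify how much is needed (Theorem 5).

## 2 METHODOLOGY AND ALGORITHM

**Preliminaries** Let $X\in[0,1]^p$ be the covariate vector and let $T,C\in(0,\infty)$ be the event and censoring times. Put $Y=T\wedge C$ and $\delta=\mathbb 1\{T\le C\}$. We observe $n$ independent copies of $(X,O)$, where $O=(Y,\delta)$ for *standard data* and $O=(Y,\delta,C)$ for *recorded data*.

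We identify laws with their survivor functions. A *censoring family* $\mathcal G$ is a nonempty set of absolutely continuous laws. A member $G$ has horizon $\tau_G=\sup\{t:G(t)>0\}$, density $g$ (taken to be zero from $\tau_G$ on), and hazard $\lambda_G=g/G$ on $[0,\tau_G)$.

Write $S(\cdot\mid x)$ and $G(\cdot\mid x)$ for the conditional laws of $T$ and $C$. Fix $\alpha\in(0,1)$. Let $Q_\alpha(x)$ be the $\alpha$-quantile of $S(\cdot\mid x)$ and $\tau(x)$ the horizon of $G(\cdot\mid x)$. The model is
$$\mathcal P(\mathcal G)=\{P:\ T\perp C\mid X,\quad G(\cdot\mid x)\in\mathcal G\text{ for all }x\}.$$
The dependence on $x$ need only be measurable. We call $P$ *regular* if every $S(\cdot\mid x)$ is absolutely continuous and equals $1-\alpha$ at exactly one point. The *homogeneous law* $P_{S,G}$ makes $X,T,C$ independent, with $X$ uniform, $T\sim S$ and $C\sim G$.

A possibly randomized procedure $\hat L_n$ is **valid** if
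$$P\{T_{n+1}\ge\hat L_n(X_{n+1})\}\ge1-\alpha\qquad\text{for all }n\text{ and all }P\in\mathcal P(\mathcal G).\tag{1}$$
It is **sharp** if $\hat L_n(X_{n+1})-Q_\alpha(X_{n+1})\wedge\tau(X_{n+1})\to0$ in probability for every regular $P\in\mathcal P(\mathcal G)$. The truncation is needed because the data say nothing about event times beyond the horizon. We call $\mathcal G$ **calibratable** if a valid and sharp procedure exists.

**Methodology** Let $\Pi_{S,G}$ be the law of $O$ under $P_{S,G}$, and write $\Pi\psi=\int\psi\,d\Pi$. For bounded measurable functions $a,b$, define
$$\psi^{a,b}_{t,h}(O)=\frac1h\int_t^{t+h}a(s)\mathbb 1\{Y>s\}\,ds+\frac{b(Y)}h(1-\delta)\mathbb 1\{t<Y\le t+h\}.$$
Since $P(Y>s)=S(s)G(s)$ and censored observations have subdensity $Sg$,
$$\Pi_{S,G}\psi^{a,b}_{t,h}=\frac1h\int_t^{t+h}S(s)\{a(s)G(s)+b(s)g(s)\}\,ds.\tag{2}$$
This is at most $S(t)$ for every $G\in\mathcal G$ provided that, throughout the window,
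$$a(s)+b(s)\lambda_G(s)\le1/G(s)\qquad\text{for all }G\in\mathcal G\text{ with }\tau_G>s.\tag{3}$$
We therefore replace the inverse censoring weight by a line lying below all the points $(\lambda_G(s),1/G(s))$.

Split the data into a training set and a calibration set of size $n_c$. Fix $B\ge1$ and $\bar t>0$. Put $h=n_c^{-1/3}$ and $D=2B+B/h$.

**Step 1. Choose supporting lines.** Using the training set, choose measurable $a(s,x),b(s,x)$ that satisfy (3) for all $s>0$ and $x$, with $|a|\le B$ and $0\le b\le B$. When $1/G(s)=\Phi_s(\lambda_G(s))$ for a convex $\Phi_s$, use the tangent at a fitted hazard. The choice $(a,b)=(1,0)$ is always available if the tangent violates the bounds.

**Step 2. Train a quantile model.** Fit any $\hat Q:[0,1]^p\to[0,\bar t]$ on the training set. The candidate bounds are
$$L_j(x)=(\hat Q(x)-\bar t+jh)_+,\qquad j=0,\dots,J=\lceil2\bar t/h\rceil.$$

**Step 3. Compute scores.** For calibration subject $i$, let $\psi_{ij}$ be $\psi^{a,b}_{t,h}(O_i)$ with $t=L_j(X_i)$, $a=a(\cdot,X_i)$ and $b=b(\cdot,X_i)$. Draw independent uniform variables $U_i$ on $[0,1]$ and set
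$$N_j=\#\{i:DU_i-B\le\psi_{ij}\}.$$

**Step 4. Calibrate.** Let $W_k\sim D\cdot\mathrm{Beta}(k,n_c+1-k)-B$. Choose the smallest $k\in\{1,\dots,n_c\}$ with $E(W_k\wedge1)\ge1-\alpha$.

**Step 5. Construct the bound.** Return $\hat L=L_{\hat j}$, where $\hat j\ge0$ is the largest index such that $N_1,\dots,N_{\hat j}$ are all at least $k$.

**Algorithm 1** (Supporting-line calibration)

1. Fit $a,b,\hat Q$ on the training set.
2. Compute $k$. If none exists, return the zero bound.
3. Start at $j=0$. While $j<J$ and $N_{j+1}\ge k$, increase $j$ by one.
4. Return $L_j$.

## 3 THEORETICAL RESULTS

Regularity conditions and proofs are in the appendices. We begin with three propositions that hold for every family and for both data formats.

A *mixture* draws a label $j$ from a finite set with probabilities $\pi_j$. It then draws independent $T\sim S_j$ and $C\sim G_j$, where $S_j$ is absolutely continuous and $G_j\in\mathcal G$. Write
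$$m_j=\pi_jS_j,\qquad\tilde S=\sum_jm_j,\qquad\tilde\Pi=\sum_j\pi_j\Pi_{S_j,G_j}.$$
Any absolutely continuous functions $m_j$ that decrease to zero and satisfy $\sum_jm_j(0)=1$ define a mixture.

**Proposition 1.** *A valid procedure also has coverage at least $1-\alpha$ when $(T,C)$ follows a mixture and $X$ is independent and uniform.*

A *certificate at $t$* is a bounded Borel function $\psi$ such that $\Pi_{S,G}\psi\le S(t)$ for every event-time law $S$ and every $G\in\mathcal G$. Let $V(t;\Pi)$ be the supremum of $\Pi\psi$ over these certificates. Let $\|\cdot\|$ denote the $L^1$ distance between laws.

**Proposition 2.** *If $S$ is absolutely continuous, $G\in\mathcal G$ and $\Pi=\Pi_{S,G}$, then*
$$V(t;\Pi)=\lim_{\varepsilon\downarrow0}\ \inf\{\tilde S(t):\text{ mixtures with }\|\tilde\Pi-\Pi\|\le\varepsilon\}.$$

**Proposition 3.** *The family $\mathcal G$ is calibratable if and only if*
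$$V(t;\Pi_{S,G})=S(t)\quad\text{for all absolutely continuous }S,\ G\in\mathcal G,\ 0<t<\tau_G.\tag{4}$$
*If (4) fails, there are a regular homogeneous $P\in\mathcal P(\mathcal G)$, a time $t<Q_\alpha\wedge\tau$ and $\eta>0$ such that $P\{\hat L_n(X_{n+1})\le t\}\ge\eta$ for every valid procedure and every $n$.*

Our main theorem makes (4) explicit. Condition (G1) asks that hazards be locally Lipschitz in time. Condition (G2) asks that each hazard lie strictly between two others in the family.

**Theorem 1.** *Assume standard data and (G1)–(G2). Then $\mathcal G$ is calibratable if and only if, for every $t>0$, there is a convex function $\Phi_t$ on an interval such that*
$$\frac1{G(t)}=\Phi_t\big(\lambda_G(t)\big)\qquad\text{for all }G\in\mathcal G\text{ with }\tau_G>t.\tag{5}$$

*Remark 1.* Under (5), one procedure is valid at every sample size and sharp at every regular law, in any dimension and with no smoothness in $x$. Failure of (5) at a single time rules this out. Thus the current hazard must determine the accumulated censoring probability, and the relation must have the right curvature.

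**Theorem 2.** *Assume standard data and (G1)–(G2), and put $\tau^*=\sup_{G\in\mathcal G}\tau_G$. The following are equivalent.*

*(a) Over $\mathcal P(\mathcal G)$, the law of $(Y,\delta)$ determines the law of $T\wedge\tau(X)$.*

*(b) Relation (5) holds with $\Phi_t$ affine for every $t>0$.*

*(c) There are common functions $G^\circ,H$ such that every member has the form*
$$G(t)=G^\circ(t)\{1-\theta H(t)\}_+,\qquad0<t<\tau^*,$$
*for some $\theta\ge0$. Here $G^\circ$ and $H$ are continuously differentiable, $G^\circ$ is positive and nonincreasing, $H'>0$, $G^\circ(0+)=1$ and $H(0+)=0$.*

*Remark 2.* In (c), $G^\circ$ represents common dropout and $H$ a common accrual pattern. The covariates act only through $\theta(x)$, which places the horizon where $H$ reaches $1/\theta(x)$. These are exactly the families in which one line in Step 1 touches every member. Neither the horizon nor the censoring weights then need to be estimated for calibration.

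**Theorem 3.** *Let $P\in\mathcal P(\mathcal G)$ and condition on the training set.*

*(a) Algorithm 1 has coverage at least $1-\alpha$. If $k$ exists, its coverage given the calibration data and the $U_i$ stochastically dominates $W_k\wedge1$.*

*(b) Under (A1)–(A2), with quantile error $\varepsilon_Q$ and supporting-line gap $\varepsilon_G$,*
$$\Big\{E\sup_x|\hat L(x)-Q_\alpha(x)|^2\Big\}^{1/2}\le K\big(\varepsilon_Q+\varepsilon_G+n_c^{-1/3}\big),$$
*where $K$ depends only on $\alpha$, $B$, $\bar t$ and the constants in (A1).*

*Remark 3.* A poor censoring fit affects only sharpness. For smooth $\Phi_t$, the gap $\varepsilon_G$ is quadratic in the hazard error. Part (a) also survives informative censoring if $T\perp C\mid(X,Z)$ for an unmeasured $Z$ and the law of $C$ given $(X,Z)$ lies in $\mathcal G$. To see this, apply (2) conditionally on $(X,Z)$.

**Theorem 4.** *Assume standard data and (G1)–(G2). Let $S$ have a continuous positive density on $[0,\infty)$, and let $G\in\mathcal G$ satisfy $Q_\alpha<\tau_G$. There is $c>0$ such that, for all large $n$, every valid procedure satisfies*
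$$\Big\{E_{P_{S,G}}\big(Q_\alpha-\hat L_n(X_{n+1})\big)_+^2\Big\}^{1/2}\ge c\,n^{-1/3}.$$

*Remark 4.* The lower bound holds at each such law, even for a procedure tuned to it. For calibratable families, Theorem 3 attains it when $\varepsilon_Q+\varepsilon_G=O(n^{-1/3})$ and $n_c\asymp n$.

Finally, consider recorded data. Let $(M_k)_{k\ge0}$ be a positive log-convex sequence with $M_0=1$. An *envelope* is a positive continuous function $A$ on $(0,\infty)$ that is integrable near zero. Let $\mathcal G(M,A)$ contain all laws whose densities are smooth on $(0,\infty)$ and satisfy
$$|g^{(k)}(t)|\le A(t)\,t^{-k}M_k\qquad(k\ge0,\ t>0).\tag{6}$$

**Theorem 5.** *With recorded data, every nonempty class $\mathcal G(M,A)$ associated with the sequence $M$ is calibratable if and only if*
$$\sum_{k\ge1}M_{k-1}/M_k=\infty.$$

*Remark 5.* Analytic classes ($M_k=2^kk!$) are calibratable although they are nonparametric. Gevrey smoothness ($M_k=(k!)^s$ with $s>1$) does not suffice.

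## 4 EXAMPLES

**Standard data.** Each family below satisfies (G1)–(G2). The parameters $\theta,\tau>0$ may be arbitrary functions of $x$. The exponent $\kappa>0$ is fixed, as is the baseline hazard $\lambda_0=\Lambda_0'$, which is positive, locally Lipschitz and has infinite integral.

| $G(t)$ | $1/G(t)$ in terms of $\lambda=\lambda_G(t)$ | Calibratable? |
|---|---|---|
| $e^{-\theta t}$ | $e^{t\lambda}$ | Yes |
| $e^{-\theta\Lambda_0(t)}$ | $\exp\{\lambda\Lambda_0(t)/\lambda_0(t)\}$ | Yes |
| $(1+\theta t)^{-1}$ | $(1-t\lambda)^{-1}$ | Yes |
| $(1-t/\tau)_+$ | $1+t\lambda$ | Yes (affine) |
| $(1-t/\tau)_+^\kappa$ | $(1+t\lambda/\kappa)^\kappa$ | Exactly when $\kappa\ge1$ |
| $e^{-\theta t}(1-t/\tau)_+$ | Not a function of $\lambda$ | No |

For uniform censoring, Step 1 uses $(a,b)=(1,t)$. The identity $G+tg=1$ is the one behind Khintchine's representation of monotone densities. For exponential censoring, the tangent at a fitted rate $\hat\theta$ gives
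$$aG+bg=e^{-u}(1+u)=1-u^2/2+O(u^3),\qquad u=(\theta-\hat\theta)t.$$

The two-parameter Weibull family is not calibratable. Nor can the baseline in the second row be left unknown, even if all subjects share it.

**Recorded data.** The union of the Weibull, gamma and log-normal families, with parameters in compact sets, is calibratable. Which family applies may itself depend on $x$. For exponential censoring, and for uniform censoring with the quantile bounded away from the horizon, the calibration cost improves to $n_c^{-1/2}$. Appendix D proves these claims and the two negative claims above.

## 5 LIMITATIONS AND FUTURE WORK

The family $\mathcal G$ must be specified. The negative results show that a substantial restriction of this kind is unavoidable. Families violating (G1)–(G2) are characterized by Proposition 3, but we have no explicit criterion for them. Theorem 5 gives no convergence rate. We have not optimized the constants in Algorithm 1 or studied it empirically.

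## 6 ETHICS STATEMENT

This work is theoretical and involves no human-subject data.

## 7 REPRODUCIBILITY STATEMENT

All proofs are in the appendices. Apart from textbook tools, they use two results of Hörmander (1990), stated where needed.

# APPENDICES: TECHNICAL DETAILS

## A REGULARITY CONDITIONS

**Conditions on the censoring family**

(G1) **Smoothness in time.** Each $\lambda_G$ is Lipschitz on compact subintervals of $[0,\tau_G)$.

(G2) **Openness.** For each $G\in\mathcal G$ and $t<\tau_G$, there are $G_-,G_+\in\mathcal G$ with horizons greater than $t$ such that $\lambda_{G_-}<\lambda_G<\lambda_{G_+}$ on $[0,t]$.

**Additional conditions for Theorem 3(b)**

(A1) **Density at the quantile.** There are $\rho,f_{\min}>0$ such that, for every $x$, we have $2\rho\le Q_\alpha(x)\le\bar t$, and $T$ given $X=x$ has density at least $f_{\min}$ on $[Q_\alpha(x)-\rho,Q_\alpha(x)+\rho]$.

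(A2) **Fitting errors.** We have $\sup_x|\hat Q(x)-Q_\alpha(x)|\le\varepsilon_Q$. Also, for a function $\gamma\ge0$ with $E\gamma(X)\le\varepsilon_G$,
$$1-a(t,x)G(t\mid x)-b(t,x)g(t\mid x)\le\gamma(x)\qquad(0<t\le Q_\alpha(x)).$$

## B PROOFS OF PROPOSITIONS

***Proof of Proposition 1.*** Divide the cube into $N$ slabs of equal volume, and give each slab an independent label drawn from $(\pi_j)$. On a slab labelled $j$, let $T\sim S_j$ and $C\sim G_j$ independently. Every labelling defines a law in $\mathcal P(\mathcal G)$, so (1) holds after averaging over labellings.

Given covariates in distinct slabs, the $n+1$ subjects have independent labels with law $(\pi_j)$. Two subjects share a slab with probability at most $\binom{n+1}2/N$. Coverage under the mixture is therefore at least $1-\alpha-\binom{n+1}2/N$. Let $N\to\infty$. ∎

***Proof of Proposition 2.*** All observed laws of mixtures are dominated by one $\sigma$-finite measure $\nu$. On $\{\delta=0\}$ it is Lebesgue measure for $C$. On $\{\delta=1\}$ it is Lebesgue measure for $T$ (standard data) or for $(T,C)$ (recorded data). We identify these laws with their densities in the separable space $L^1(\nu)$.

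Call the right-hand side $v$. Every certificate satisfies $\Pi\psi\le\tilde S(t)+\|\psi\|_\infty\|\tilde\Pi-\Pi\|$, so $V\le v$.

Fix $v'<v$. For some $\varepsilon>0$, the convex set of pairs $(\tilde\Pi,\tilde S(t))$ is disjoint from the open convex set
$$\{(f,z)\in L^1(\nu)\times\mathbb R:\|f-\Pi\|<\varepsilon,\ z<v'\}.$$
The Hahn–Banach theorem gives a bounded Borel $\phi$ and constants $\kappa,c$ such that $\kappa z-\int\phi f\,d\nu$ is at least $c$ on the first set and less than $c$ on the second. Letting $z\to-\infty$ shows that $\kappa\ge0$. Since $\Pi$ is a first coordinate in both sets, $\kappa\ne0$. Normalize $\kappa=1$ and put $\psi=\phi+c$. Then $\Pi\psi\ge v'$, and $\psi$ satisfies the certificate inequality for all absolutely continuous event-time laws.

It remains to cover all event-time laws. Write $\psi_0(c)$ for the value of $\psi$ at a censored observation and $\psi_1(u,c)$ for its value at an event at time $u$. For $G'\in\mathcal G$ with density $g'$, set
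$$k_{G'}(u)=\int_0^u\psi_0(c)g'(c)\,dc+\int_u^\infty\psi_1(u,c)g'(c)\,dc.$$
We have $k_{G'}(u)\le\mathbb 1\{u>t\}$ for almost every $u$. Using a countable $L^1$-dense subset of $\mathcal G$, we can choose one exceptional Borel null set $\mathcal N$ for all $G'$.

For $u\in\mathcal N$, redefine $\psi_1(u,\cdot)=-\|\psi\|_\infty$. This leaves $\Pi\psi$ unchanged. Taking $u_i\uparrow u$ outside $\mathcal N$ gives
$$k_{G'}(u)=\lim_i\Big\{\int_0^{u_i}\psi_0g'-\|\psi\|_\infty G'(u_i)\Big\}\le\liminf_ik_{G'}(u_i)\le\mathbb 1\{u>t\}.$$
The inequality now holds for every $u>0$. Integrating it shows that $\psi$ is a certificate, so $V\ge v'$. ∎

***Proof of Proposition 3.***

**Step 1: Necessity.** Suppose $\Delta=S(t)-V(t;\Pi_{S,G})>0$ for some $0<t<\tau_G$. Put $\pi=\min(\alpha,1-\alpha)/2$ and $\eta=\pi\Delta/2$. Choose an exponential law $S_1$ so that $S_2=\pi S+(1-\pi)S_1$ satisfies $S_2(t)=1-\alpha+\eta$. This is possible because $1-\alpha+\eta\in(\pi,1-\pi)$. The law $P=P_{S_2,G}$ is regular and has $t<Q_\alpha\wedge\tau$.

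Since $V(t;\cdot)$ is a supremum of linear functionals,
$$V(t;\Pi_{S_2,G})\le S_2(t)-\pi\Delta=1-\alpha-\eta.$$
By Proposition 2, for every $\varepsilon>0$ there is a mixture within $\varepsilon$ of $\Pi_{S_2,G}$ with $\tilde S(t)\le1-\alpha-\eta+\varepsilon$. Proposition 1 gives
$$1-\alpha\le\tilde S(t)+P\{\hat L_n(X_{n+1})\le t\}+n\varepsilon.$$
Letting $\varepsilon\downarrow0$ proves the last assertion, and hence necessity.

**Step 2: A countable list of certificates.** For rational $t>0$ and rational $r$, the set $\{\Pi\in L^1(\nu):V(t;\Pi)>r\}$ is a union of open sets $\{\Pi:\Pi\psi>r\}$. By separability, countably many of these cover it. Hence there is a list $(t_k,\psi_k)_{k\ge1}$, with $\psi_k$ a certificate at $t_k$, such that
$$V(t;\Pi)=\sup\{\Pi\psi_k:t_k=t\}$$
for every rational $t>0$ and every law $\Pi\ll\nu$.

**Step 3: A valid procedure.** For $n<1/\alpha$, return zero. Otherwise use the finest dyadic partition of the cube with at most $\sqrt n$ cells. In a cell $I$ containing $n_I\ge1$ observations, let
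$$\ell_{k,I}=\frac1{n_I}\sum_{X_i\in I}\psi_k(O_i)-\|\psi_k\|_\infty\sqrt{\frac{4\log n}{n_I}}.$$
On $I$, return the largest $t_k$ with $k\le n$ and $\ell_{k,I}\ge1-\alpha+1/n$. Return zero if there is none or if the cell is empty.

Fix a cell of positive probability. By Hoeffding's inequality, outside an event of probability at most $1/n$, either the cell is empty or
$$\ell_{k,I}\le E\{\psi_k(O)\mid X\in I\}\le P(T>t_k\mid X\in I)\quad\text{for all }k\le n.\tag{A.1}$$
Coverage in that cell is thus at least $(1-1/n)(1-\alpha+1/n)\ge1-\alpha$. Averaging over cells proves validity.

**Step 4: Sharpness under (4).** Let $P$ be regular. Write $X$ for the test covariate, $I_n$ for its cell, $\Pi_x$ for the conditional law of $O$, and $q=Q_\alpha\wedge\tau$.

Among the $n+1$ exchangeable covariates, at most $\sqrt n(n^{1/4}+1)$ share their cell with fewer than $n^{1/4}$ others. Hence $P(n_{I_n}<n^{1/4})\to0$. Hoeffding's inequality and martingale convergence then give $\ell_{k,I_n}\to\Pi_X\psi_k$ in probability for each fixed $k$.

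Fix a rational $t>0$. On $\{t<q(X)\}$, condition (4) supplies an index $k$ with $t_k=t$ and $\Pi_X\psi_k>1-\alpha$. There are countably many indices, so
$$P\{\hat L_n(X)<t<q(X)\}\to0.$$

For the other direction, every certificate at a time $s\ge t$ satisfies
$$\Pi_x\psi\le v(x):=S(t\mid x)\mathbb 1\{t\le\tau(x)\}.$$
Indeed, if $t>\tau(x)$, we can change the event-time law after $\tau(x)$ so that its survivor function vanishes at $t$, without changing $\Pi_x$. By (A.1), except with probability $1/n$, the event $\hat L_n(X)\ge t$ forces the $P_X$-average of $v$ over $I_n$ to be at least $1-\alpha$. This average converges almost surely to $v(X)$, which is below $1-\alpha$ on $\{t>q(X)\}$. Thus
$$P\{q(X)<t\le\hat L_n(X)\}\to0.$$
The two limits hold for every rational $t>0$, which proves sharpness. ∎

## C PROOFS OF THEOREMS

For standard data, the observed law of a mixture is determined by
$$P(Y>s)=\sum_jm_j(s)G_j(s),\qquad P(Y\in ds,\delta=0)=\sum_jm_j(s)g_j(s)\,ds.\tag{A.2}$$
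The next lemma turns curvature at a single time into a mixture that reproduces the observed law at all times.

**Lemma 1.** *Assume standard data and (G1)–(G2). Let $G_0,G_1,G_2\in\mathcal G$ have hazards $\lambda_0,\lambda_1,\lambda_2$ and horizons greater than $t>0$. Suppose that, for some $\theta\in[0,1]$,*
$$\lambda_0(t)=\theta\lambda_1(t)+(1-\theta)\lambda_2(t),\qquad\Gamma:=\frac\theta{G_1(t)}+\frac{1-\theta}{G_2(t)}-\frac1{G_0(t)}\ne0.$$
*Let $S(s)=e^{-s}$. Then there is a mixture, with all horizons greater than $t$, such that $\tilde\Pi=\Pi_{S,G_0}$ and $\tilde S(t)-S(t)$ has the sign of $\Gamma$.*

*Proof.* Choose $t'>t$ below the three horizons. By (G2), choose $G_3,G_4$ with $\lambda_3<\lambda_0<\lambda_4$ on $[0,t']$. Put $d_j=\lambda_j-\lambda_0$ and $e=\theta d_1+(1-\theta)d_2$, so that $e(t)=0$. Write $e_+,e_-$ for the positive and negative parts of $e$. For $\eta>0$, define on $[0,t']$
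$$w_1=\theta,\qquad w_2=1-\theta,\qquad w_3=\frac{e_++\eta}{|d_3|},\qquad w_4=\frac{e_-+\eta}{d_4}.$$
Then $\sum_{j=1}^4w_jd_j=0$ throughout $[0,t']$. Fix $\eta$ so small that
$$\sum_{j=1}^4w_j(t)\{1/G_j(t)-1/G_0(t)\}=\Gamma+O(\eta)$$
has the sign of $\Gamma$.

Each $w_j/G_j$ is Lipschitz, and is either identically zero or bounded away from zero. For large $\omega$, all the functions $\exp(-\omega s)w_j(s)/G_j(s)$ are therefore nonincreasing. Put $r(s)=\varepsilon\exp(-\omega s)(t'-s)$ and define on $[0,t']$
$$m_j=\frac{rw_j}{G_j}\quad(1\le j\le4),\qquad m_0=S-\frac r{G_0}\sum_{j=1}^4w_j.$$
After $t'$, set $m_0=S$ and all other $m_j=0$. The term subtracted from $S$ has Lipschitz constant $O(\varepsilon)$, and $-S'$ is bounded away from zero on $[0,t']$. Thus $m_0$ is nonincreasing for small $\varepsilon$. Also $\sum_jm_j(0)=1$, so these functions define a mixture.

On $[0,t']$ they satisfy
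$$\sum_{j=0}^4m_jG_j=SG_0,\qquad\sum_{j=0}^4m_jg_j=Sg_0+r\sum_{j=1}^4w_jd_j=Sg_0,$$
and the same identities are immediate after $t'$. By (A.2), $\tilde\Pi=\Pi_{S,G_0}$. Finally,
$$\tilde S(t)-S(t)=r(t)\sum_{j=1}^4w_j(t)\{1/G_j(t)-1/G_0(t)\}.\qquad∎$$

The proof uses (G2) only at $G_0$, and (G1) only for the five laws involved.

***Proof of Theorem 1.***

**Sufficiency.** Fix $G\in\mathcal G$ and $0<t<t'<\tau_G$, and take $G_\pm$ from (G2) on $[0,t']$. For $0<s\le t'$, define
$$b(s)=\sup\left\{\frac{1/G(s)-1/\bar G(s)}{\lambda_G(s)-\lambda_{\bar G}(s)}:\ \bar G\in\mathcal G,\ \tau_{\bar G}>s,\ \lambda_{\bar G}(s)<\lambda_G(s)\right\}$$
and $a=1/G-b\lambda_G$. Each quotient is continuous on a relatively open set of times. Hence $b$ is lower semicontinuous and therefore measurable.

By convexity, $b(s)$ lies between the slopes of the chords joining $G$ to $G_-$ and to $G_+$. So $a$ and $b$ are bounded. Moreover, $b(s)$ is at least every chord slope to the left of $\lambda_G(s)$ and at most every chord slope to its right. Members with equal hazard have equal survival by (5). Thus (3) holds, with equality at $G$.

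For $h\le t'-t$, equation (2) shows that $\psi^{a,b}_{t,h}$ is a certificate at $t$. Its mean under $\Pi_{S,G}$ is $h^{-1}\int_t^{t+h}S$, which tends to $S(t)$. This proves (4), and Proposition 3 applies.

**Necessity.** Let $\mathcal G$ be calibratable. By Propositions 2 and 3, no triple in Lemma 1 has $\Gamma<0$. Taking $\theta=1$ shows that equal hazards at $t$ imply equal values of $1/G(t)$.

Taking $0<\theta<1$ shows that, at each point $(\lambda_G(t),1/G(t))$, every left chord slope is at most every right chord slope. Both kinds of chord exist by (G2). Each point therefore lies on a line that is below all the points. The supremum of these lines is convex and passes through all the points. It is finite on the convex hull of their abscissas, and so serves as $\Phi_t$. ∎

***Proof of Theorem 2.***

**(a) implies (b).** Suppose the points $(\lambda_G(t),1/G(t))$ do not lie on a nonvertical line. Then either two distinct points have the same abscissa, or three points with distinct abscissas are not collinear. In both cases Lemma 1 applies. Its mixture becomes a law in $\mathcal P(\mathcal G)$ if we let $X$ determine the label. All horizons exceed $t$, so under this law
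$$P\{T\wedge\tau(X)>t\}=\tilde S(t)\ne S(t).$$
Yet $(Y,\delta)$ has the same law as under $P_{S,G_0}$, contradicting (a).

**(b) implies (a).** Write $\Phi_t(\lambda)=a(t)+b(t)\lambda$, so that
$$a(t)G(t)+b(t)g(t)=\mathbb 1\{t<\tau_G\},\qquad0<t<\tau^*.\tag{A.3}$$
Locally in $t$, the coefficients are determined by one member $G$ and its upper bracket $G_+$. They are therefore continuous. Also $b>0$, because $\lambda_{G_+}(t)>\lambda_G(t)$ and $G_+(t)<G(t)$.

Apply (A.3) to $G(\cdot\mid X)$, multiply by $S(t\mid X)$ and average. If $p_0$ is the subdensity of censored observations, then for almost every $t<\tau^*$,
$$P\{T\wedge\tau(X)>t\}=a(t)P(Y>t)+b(t)p_0(t).$$
The left side is right-continuous and vanishes for $t\ge\tau^*$. This proves (a).

**(b) implies (c).** Before its horizon, each member solves $bu'=au-1$. The solutions on $(0,\tau^*)$ are $u_\vartheta=u_0+\vartheta W$, where $W>0$ and $bW'=aW$. A solution has negative derivative at any zero, so it stays negative afterwards. Thus each member equals $(u_\vartheta)_+$ for some $\vartheta$.

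These values of $\vartheta$ are bounded above because $G\le1$. Let $\vartheta^*$ be their supremum. Then $G^\circ=u_{\vartheta^*}=\sup_{G\in\mathcal G}G$ is positive and nonincreasing, with $G^\circ(0+)=1$. Put $H=W/G^\circ$. The differential equations give
$$H'/H=1/(bG^\circ)>0.$$
Each member equals $G^\circ(1-\theta H)_+$ with $\theta=\vartheta^*-\vartheta$. Some member has $\theta>0$, and $G(0+)=1$ then forces $H(0+)=0$.

**(c) implies (b).** Let $\lambda^\circ=-(\log G^\circ)'$. Before the horizon, $\lambda_G=\lambda^\circ+\theta H'/(1-\theta H)$. Hence
$$\frac1G=\frac{1+(H/H')(\lambda_G-\lambda^\circ)}{G^\circ},$$
which is affine in $\lambda_G$. ∎

***Proof of Theorem 3.*** Write $n=n_c$ and $\beta=1-\alpha$. We use only the following properties of the scores, which follow from their definition, (2), (3) and (A2):

- (i) $-B\le\psi_{ij}\le D-B$, where $3B\le D\le3Bnh^2$.
- (ii) $E(\psi_{ij}\mid X_i=x)\le S(L_j(x)\mid x)$.
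- (iii) Under (A2), $E(\psi_{ij}\mid X_i=x)\ge S(L_j(x)+h\mid x)-\gamma(x)$ whenever $L_j(x)+h\le Q_\alpha(x)$.

Put $\mu_j=E\psi_{ij}$. By (i), $N_j$ is binomial with success probability $(\mu_j+B)/D$. The beta–binomial identity gives $P(N_j\ge k)=P(W_k\le\mu_j)$.

**(a)** If $k$ does not exist, coverage is one. Otherwise let $c_j=P\{T\ge L_j(X)\}$. This sequence is nonincreasing, $c_0=1$, and $\mu_j\le c_j$ by (ii).

For $v\le1$, let $j(v)$ be the first index with $c_j<v$. If there is none, $c_{\hat j}<v$ is impossible. Otherwise this event requires test $j(v)$ to pass, so
$$P(c_{\hat j}<v)\le P(N_{j(v)}\ge k)=P(W_k\le\mu_{j(v)})\le P(W_k<v).$$
Thus $c_{\hat j}$ stochastically dominates $W_k\wedge1$, and $Ec_{\hat j}\ge\beta$.

**(b)** The constant $K$ may change between lines. The error is always at most $2\bar t+1$. We may therefore assume that $h\le\min\{\rho,\alpha/(6B)\}$ and $\varepsilon_G\le f_{\min}\rho/2$.

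*Step 1: The threshold.* The means $w_l=EW_l=Dl/(n+1)-B$ have spacing at most $3Bh^2$, with $w_1<0$ and $w_n\ge1$. If $w_l\le1$, then
$$\operatorname{Var}(W_l)\le(w_l+B)D/n\le6B^2h^2,$$
and so $E(W_l\wedge1)\ge w_l-3Bh$. Some $w_l$ lies in $[\beta+3Bh,\beta+6Bh]$. Hence $k$ exists and $\beta\le w_k\le\beta+6Bh$. In particular, $|Dk/n-B-\beta|\le Kh$.

*Step 2: Individual tests.* The statistic $DN_j/n-B$ averages independent variables with mean $\mu_j\le1$, range $D$ and variance at most $2BD$. For $0\le z\le1$, Bernstein's inequality gives
$$\begin{aligned}\mu_j\ge\beta+z&\ \Longrightarrow\ P(N_j<k)\le Ke^{-z^2/(Kh^2)},\\ \mu_j\le\beta-z&\ \Longrightarrow\ P(N_j\ge k)\le Ke^{-z^2/(Kh^2)}.\end{aligned}\tag{A.4}$$

*Step 3: The selected shift.* Put $d_j=jh-\bar t$ and $\hat d=d_{\hat j}$. Then $\sup_x|\hat L-Q_\alpha|\le\varepsilon_Q+|\hat d|$.

If $\hat d\ge\varepsilon_Q+z$ with $z>0$, the first test with $d_j\ge\varepsilon_Q+z$ has passed. By (ii) and (A1), its mean is at most $\beta-f_{\min}(z\wedge\rho)$.

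Next let $z\ge2\varepsilon_G/f_{\min}$. If $\hat d\le-\varepsilon_Q-2h-z$, some test with $z_j:=-d_j-\varepsilon_Q-h\ge z$ has failed. For such a test,
$$L_j+h\le\max(h,Q_\alpha-z_j)\le Q_\alpha-(z_j\wedge\rho).$$
By (iii) and (A1), its mean is at least $\beta+f_{\min}(z_j\wedge\rho)/2$. The $z_j$ are spaced $h$ apart. Summing (A.4) over these tests and adding the upper tail gives, for $z>0$,
$$P\{|\hat d|>\varepsilon_Q+2h+2\varepsilon_G/f_{\min}+z\}\le Ke^{-z^2/(Kh^2)}+KJe^{-\rho^2/(Kh^2)}.$$
Multiply by $2z$ and integrate over $0<z\le\bar t+1$. Since $J\le K/h$, the integral is at most $Kh^2$. Minkowski's inequality completes the proof. ∎

***Proof of Theorem 4.*** Write $q=Q_\alpha$. Fix $t'\in(q,\tau_G)$, take $G_\pm$ from (G2) on $[0,t']$, and put $d_\pm=|\lambda_{G_\pm}-\lambda_G|$. Let $h=n^{-1/3}<\min(q,t'-q)$.

Let $\chi_+$ equal one up to $q-h$, decrease linearly to zero at $q$, and vanish afterwards. Let $\chi_-$ do the same over $[q,q+h]$. On $[0,t']$, define
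$$v_\pm(s)=\frac{\kappa he^{-\omega s}\chi_\pm(s)}{d_\pm(s)},\qquad m_\pm=\frac{v_\pm}{G_\pm},\qquad m_0=S-\frac{v_++v_-}G.$$
After $t'$, set $m_\pm=0$ and $m_0=S$.

Choose $\omega$ so that $e^{-\omega s}/(d_\pm G_\pm)$ is nonincreasing for both signs. The functions $h\chi_\pm$ are uniformly bounded and 1-Lipschitz. Thus a small $\kappa>0$, independent of $h$, makes $m_0$ nonincreasing. We obtain a mixture with censoring laws $G_+,G_-,G$.

By (A.2), this mixture leaves the law of $Y$ unchanged. It changes the censored subdensity by
$$v_+d_+-v_-d_-=\kappa he^{-\omega s}(\chi_+-\chi_-),$$
and the event subdensity by the opposite amount. These changes are $O(h)$ and supported on $[q-h,q+h]$. Both original subdensities are bounded away from zero there, since $-S'>0$ and $\lambda_G>\lambda_{G_-}\ge0$. Hence the chi-square divergence of $\tilde\Pi$ from $\Pi_{S,G}$ is at most $Kh^3=K/n$.

Since $v_+(q)=0$ and $G_-(q)>G(q)$,
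$$\tilde S(q)=1-\alpha+v_-(q)\{1/G_-(q)-1/G(q)\}=1-\alpha-c_1h$$
for a constant $c_1>0$. Also $\tilde S$ is Lipschitz on $[0,q]$, with a constant $K_1$ independent of $h$. Thus $\tilde S(s)\le1-\alpha-c_1h+K_1(q-s)_+$ for all $s$.

Write $\tilde E$ for expectation under the mixture with independent uniform covariates, and put $Z=(q-\hat L_n(X_{n+1}))_+$. Proposition 1 gives $\tilde E\tilde S(\hat L_n(X_{n+1}))\ge1-\alpha$, so $\tilde EZ\ge c_1h/K_1$. By Cauchy–Schwarz,
$$\tilde EZ\le(1+K/n)^{n/2}\,(E_{P_{S,G}}Z^2)^{1/2}.$$
The result follows with $c=c_1e^{-K/2}/K_1$. ∎

***Proof of Theorem 5.*** We use two published results.

- **Denjoy–Carleman theorem** (Hörmander, 1990, Theorem 1.3.8). Let $(M_k)$ be log-convex with $\sum M_{k-1}/M_k=\infty$. Suppose a smooth function on an interval satisfies $|f^{(k)}|\le K^{k+1}M_k$ for all $k$ and vanishes with all its derivatives at one point. Then $f=0$.
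- **Bump functions** (Hörmander, 1990, Theorem 1.3.5). If $a_0\ge a_1\ge\dots>0$ and $\sum a_j\le1$, there is a smooth probability density $u$ on $\mathbb R$, supported in $[0,1]$, with $|u^{(k)}|\le2^k/(a_0\cdots a_k)$.

**Divergent sum.** Fix $t>0$, an absolutely continuous $S$, and $G\in\mathcal G(M,A)$. Take any sequence of mixtures with $\|\tilde\Pi_i-\Pi_{S,G}\|\to0$. By Propositions 2 and 3, it suffices to show that $\tilde S_i(t)\to S(t)$.

Under mixture $i$, the subdensity of $C$ on $\{T>t\}$ is
$$f_i(c)=\sum_jm_{ij}(t)g_{ij}(c).$$
It satisfies (6), because the coefficients are nonnegative and sum to at most one. Its integral is $\tilde S_i(t)$. For $c>t$, it is the subdensity of the recorded $C$ on $\{Y>t\}$. Hence $f_i\to S(t)g$ in $L^1(t,\infty)$.

By Arzelà–Ascoli, every subsequence has a further subsequence converging locally uniformly, with all derivatives, to a function $f$ satisfying (6). The difference $f-S(t)g$ vanishes on $(t,\infty)$. The Denjoy–Carleman theorem, applied on compact intervals, shows that it vanishes on $(0,\infty)$. Since $f_i\le A$, dominated convergence on $(0,t]$ now gives $\int f_i\to S(t)$ along the further subsequence. Therefore $\tilde S_i(t)\to S(t)$.

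**Convergent sum.** The sequence $r_j=12M_{j-1}/M_j$ is nonincreasing and summable, so $jr_j\to0$. For large $j_0$, the numbers $a_j=r_{\max(j,j_0)}$ therefore sum to at most one. The resulting bump satisfies $|u^{(k)}|\le K6^{-k}M_k$ for all $k$.

Let $u_1,u_2$ be its translates supported in $[1,2]$ and $[5,6]$. With $A\equiv K$, the class contains the densities
$$g_+=\tfrac14u_1+\tfrac34u_2,\qquad g_-=\tfrac34u_1+\tfrac14u_2,\qquad g=\tfrac12(u_1+u_2).$$
Let $S(s)=e^{-s}$, and let $\zeta$ be smooth and supported in $(2,4)$ with $\zeta(3)=1$. For small $\varepsilon>0$,
$$m_+=S/2+\varepsilon\zeta,\qquad m_-=S/2-3\varepsilon\zeta$$
define a mixture. Since $g_+=3g_-$ on $(2,\infty)$,
$$m_+(s)g_+(c)+m_-(s)g_-(c)=S(s)g(c)\qquad(0\le s\le c).$$
These quantities determine the law of $(Y,\delta,C)$, so $\tilde\Pi=\Pi_{S,G}$. But $\tilde S(3)=S(3)-2\varepsilon$ and $3<\tau_G$. By Propositions 2 and 3, the class is not calibratable. ∎

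## D DETAILS FOR THE EXAMPLES

**Weibull censoring with standard data.** In Lemma 1, take $G_0(s)=e^{-s}$, $G_1(s)=G_2(s)=e^{-s^2/2}$ and $t=1$. Exponential laws with rates $1/2$ and $2$ serve as brackets. The hazards agree at $t=1$, and $\Gamma=e^{1/2}-e<0$. Hence no family containing these four laws is calibratable.

**A shared unknown baseline.** Let $S(s)=G(s)=e^{-s}$ and $q=Q_\alpha$. Put
$$w(s)=\varepsilon(q-s)_+,\qquad\Lambda(s)=\int_0^s\frac{du}{1+w(u)},\qquad G_r=e^{-r\Lambda}\quad(r=1,2).$$
Since $s-\Lambda(s)$ is nondecreasing, the functions
$$m_1=(1-w)e^{-2s+\Lambda},\qquad m_2=we^{-2s+2\Lambda}$$
define a mixture for small $\varepsilon$. Both sums in (A.2) equal $e^{-2s}$, so $\tilde\Pi=\Pi_{S,G}$. However,
$$\tilde S(q)=e^{-2q+\Lambda(q)}<e^{-q}=1-\alpha.$$
Choose $t<q$ with $\tilde S(t)<1-\alpha$. A procedure valid for every common baseline is valid for the family $\{G_1,G_2\}$. Proposition 1 then gives
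$$P_{S,G}\{\hat L_n(X_{n+1})\le t\}\ge1-\alpha-\tilde S(t)>0\quad\text{for all }n.$$
Such a procedure is not sharp.

**Analytic families with recorded data.** Weibull, gamma and log-normal densities extend holomorphically to the right half-plane. Let $A(t)$ be the maximum of $|g(z)|$ over $|z-t|\le t/2$ and over the compact parameter sets. This function is continuous, and it is $O(t^{\sigma-1})$ near zero for some $\sigma>0$. Cauchy's estimates give (6) with $M_k=2^kk!$, so Theorem 5 applies.

**Root-$n$ calibration with recorded data.** Write $L=L_j(X)$. For uniform censoring, use the score
$$\mathbb 1\{Y>L\}\Big(1+\frac L\rho\mathbb 1\{C\le L+\rho\}\Big).$$
Its conditional mean is at most $S(L\mid X)$, with equality when $L+\rho\le\tau(X)$. If $Q_\alpha+\rho\le\tau$, properties (ii) and (iii) in the proof of Theorem 3 hold with $\gamma=0$.

For exponential censoring, take a bounded fitted rate $\hat\theta$, put $w=e^{\hat\theta(X)L}$, and use
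$$\mathbb 1\{Y>L\}\big(2w-w^2\mathbb 1\{C>2L\}\big).$$
Its conditional mean is $S(L\mid X)\big[1-\{1-wG(L\mid X)\}^2\big]$. Properties (ii) and (iii) hold with $\gamma=(e^{\bar t|\hat\theta-\theta|}-1)^2$.

Both scores are bounded in absolute value by a constant $B\ge1$. Property (i) therefore holds with $D=3B$ and $h=n_c^{-1/2}$. The proof of Theorem 3 applies unchanged and gives finite-sample validity with calibration cost $n_c^{-1/2}$.
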